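# Melting and refreezing at a flat wall: global well-posedness and shape optimization for the Stefan problem in any dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Free boundary problem, Stefan problem, Supercooling, Shape optimization, Obstacle problem, Heat equation

## Abstract

We study the one-phase Stefan problem without surface tension over a flat, laterally periodic wall in any dimension. The initial melt is a planar layer at the melting temperature, possibly empty. The wall flux is bounded, of any size and either sign. We require only that the initial thickness plus the heat supplied so far be continuous and positive along the wall. Although the melt may become supercooled, we prove that there is a global solution whose interface is a smooth graph. It is the only weak solution with connected solid phase, and it depends Lipschitz continuously on the supplied heat. In two or more dimensions, if the lowest point of the interface ever recedes, the mismatch in the Stefan condition fails to control the error. We give another shape functional, whose only smooth stationary point is the solution. For a nonempty initial layer and trial interfaces with a fixed Lipschitz bound, the $L^2$ error of its Ritz approximation is bounded by a multiple of the best uniform approximation error.

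## 1. Introduction

In latent heat storage and in freeze–thaw processes, a material is melted through a wall and later frozen again through the same wall. The simplest model is the one-phase Stefan problem with a prescribed flux that changes sign. Lujano and Tausch [1] solve the one dimensional problem by minimizing the mismatch in the Stefan condition over trial interfaces. For positive flux they show that the solution is the only stationary point. Their last numerical example has an oscillating flux, and they name several space dimensions as the next goal. A multidimensional shape calculus is developed in [2,3].

An oscillating flux in several dimensions raises a more basic question, namely whether there is a solution to compute. The existing theory falls into two classes.

The first class concerns a melt above the melting temperature. Classical well-posedness then rests on a sign condition for the temperature gradient at the interface, often called the Taylor sign condition [4,5]. In the one-phase problem this condition fails wherever the melt refreezes.

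The second class concerns a supercooled melt. Here a disturbance of the interface grows at a rate proportional to its wave number [6], and the initial value problem is ill-posed. Even in one dimension the interface can jump; see [7,8] for the resulting theory. In several dimensions, DiBenedetto and Friedman [9] construct solutions from specially prepared initial data. Kim and Kim [10] obtain global weak solutions and a weak–strong uniqueness result for well-prepared initial domains. Choi, Kim and Kim [11] obtain global weak solutions, in general irregular, for a large class of data. These results treat pure freezing.

We show that the problem of [1] is nevertheless globally well-posed in every dimension. We consider a flat periodic wall and a planar initial layer of thickness $R_0\ge0$ at the melting temperature. The sign condition is replaced by the requirement that $F=R_0+\int_0^t f\,ds$ be continuous and positive, where $f$ is the wall flux. The flux need only be bounded. The interface is then a $C^\infty$ graph for all positive times, however often it reverses direction. There is no other weak solution with connected solid, so no dendrites can grow, and the map from $F$ to the interface is an order preserving $L^1$ contraction (Theorem 4.3). To our knowledge this is the first global well-posedness theorem with smooth interface for large nonplanar fluxes in the supercooled regime.

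A quasi-static calculation suggests the reason. A flux disturbance of wave number $k$ reaches an interface at height $R(s)$ damped by $e^{-kR(s)}$. Refreezing to height $R(t)$ amplifies it by $e^{k(R(s)-R(t))}$, which never makes up for the damping.

The proof uses the time integrated temperature of Duvaut [12]. This transformation is classical for one dimensional problems without a sign condition [13], and it is combined with harmonic continuation in [9]. Its counterparts for Hele-Shaw flow are the conserved moments of Richardson [14] and the theory of quadrature domains [15]. The step that gives a global result is Lemma 3.2: the integrated temperature of *every* weak solution with connected solid decreases with the distance from the wall. This yields a Lipschitz interface, which is smooth by a theorem of Caffarelli, Petrosyan and Shahgholian [16].

We then return to shape optimization. The instability is still present for disturbances that do not enter through the wall. In two or more dimensions, if the lowest point of the interface recedes, we construct exact smooth solutions that grow fingers from exponentially small perturbations of the temperature. As a consequence, the mismatch does not control the error. Even under a Lipschitz bound it satisfies no Hölder stability estimate (Theorem 5.1). We therefore introduce a functional of the integrated temperature. It retains the unique stationary point found in [1], now in every dimension and without a sign condition on $f$ (Theorem 6.1). For $R_0>0$ and Lipschitz trial interfaces it also controls the squared error (Theorem 7.1).

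## 2. Mathematical formulation

Let $d\ge1$ and $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{d-1}$. Points in space are written $(x,y)$ with $x\in\mathbb T$, and the wall is $y=0$. We set $L=\partial_t-\Delta$ and, for a function $r(x,t)$,

$$Q_r=\{(x,y,t):\ 0<y<r(x,t),\ 0<t<T\}.$$

The final time $T$ is arbitrary. The Stefan problem for the temperature $u$ and the interface $R$ is

$$\begin{aligned}
Lu&=0 &&\text{in }Q_R,\\
-\partial_yu&=f &&\text{on }y=0,\\
u&=0 &&\text{on }y=R,\\
\partial_tR+(1+|\nabla R|^2)\,\partial_yu&=0 &&\text{on }y=R,\\
R=R_0,\quad u&=0 &&\text{at }t=0,
\end{aligned}\tag{2.1}$$

where $R_0\ge0$ is a constant. Throughout the paper, $f(x,t)$ is bounded and measurable, and

$$F(x,t)=R_0+\int_0^tf(x,s)\,ds\quad\text{is continuous, and positive for }0<t\le T.\tag{2.2}$$

The problem in [1] is the case $d=1$, $R_0=0$. Its oscillatory example has $F=t$ for $t\le\pi/2$ and $F=\pi/2-\cos t$ afterwards, so it satisfies (2.2).

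All functions are extended evenly to $y<0$. The flux then becomes the source $2f\delta$, where $\delta$ is the Dirac measure at $y=0$. We set $f=0$ outside $(0,T)$, so every construction can be carried slightly past $T$.

Let $\chi$ denote the indicator function of the melt. The enthalpy form of (2.1) is

$$\partial_t(u+\chi)-\Delta u=2f\delta\quad\text{for }t<T,\qquad u=0,\quad \chi=1_{\{|y|<R_0\}}\quad\text{for }t<0.\tag{2.3}$$

**Definition 2.1.** A *weak solution with connected solid* is a distributional solution $u\in L^1$, $\chi\in L^\infty$ of (2.3) with the following property. There is a height $Y$ and, for almost every $t\in(0,T)$, a connected open set $S_t\subset\{y>0\}$ containing $\{y>Y\}$, such that $u=\chi=0$ a.e. in $S_t$ and $\chi=1$ a.e. in $\{y>0\}\setminus S_t$.

Connectedness excludes the nucleation of new crystals inside the melt. The interface need not be a graph, and no regularity of it is assumed.

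A *trial interface* is a continuous function $r$ on $\mathbb T\times[0,T]$ with $r(\cdot,0)=R_0$ and $r>0$ for $t>0$. We call it *smooth* if it is $C^\infty$ for $t>0$. For smooth $r$, let $u_r\in C(\overline{Q_r})$ solve (2.1) in $Q_r$ with the Stefan condition omitted. The mismatch and the associated functional are

$$\rho_r=\partial_tr+(1+|\nabla r|^2)\,\partial_yu_r\big|_{y=r},\qquad J_0(r)=\frac12\int_0^T\!\!\int_{\mathbb T}\rho_r^2\,dx\,dt.\tag{2.4}$$

For $d=1$ this is the functional of [1]. We use standard linear parabolic theory [21] without further comment.

## 3. Integral formulation

Introduce the integrated temperature

$$w=w_0+\int_0^tu\,ds,\qquad w_0=\tfrac12(R_0-|y|)_+^2 .$$

Since $\Delta w_0=1_{\{|y|<R_0\}}-2R_0\delta$, Eq. (2.3) is equivalent to

$$Lw=2F\delta-\chi.\tag{3.1}$$

For an initial time $t_*$ and bounded $\chi$, let $\mathcal N\chi$ be the volume heat potential, that is, the bounded solution of $L\mathcal N\chi=\chi$ that vanishes at $t_*$. It belongs to $W^{2,1}_{p,\mathrm{loc}}$ for all $p<\infty$. The potential and its spatial gradient are bounded and uniformly continuous. If $\chi$ is even, then $\partial_y\mathcal N\chi$ vanishes at $y=0$ and at $t=t_*$.

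With $t_*=0$, Eq. (3.1) becomes

$$w=W-\mathcal N\chi,\tag{3.2}$$

where $W$ is the bounded solution of $LW=2F\delta$ with initial value $w_0$. By the jump relation for the single layer potential on a plane, $-\partial_yW$ solves the heat equation in $y>0$ with boundary values $F$ and initial values $(R_0-y)_+$. It is therefore nonnegative.

Section 5 needs a second choice of $W$, so we list the properties that will be used.

- **(W1)** $W$ is bounded, continuous and even in $y$. Its initial value is nonnegative and has compact support. The distribution $LW$ is nonnegative and is supported over a fixed compact null set $P\subset\mathbb T\times\mathbb R$.
- **(W2)** For $y>0$ and $t>t_*$, the function $-\partial_yW$ is supercaloric and is continuous with values in $[0,\infty]$.

The maximum principle will be used in the following form. If a bounded continuous function $z$ is nonpositive on the parabolic boundary and satisfies $Lz\le0$ in $\{z>0\}$, then $z\le0$.

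**Lemma 3.1.** *Assume* (W1). *There is exactly one $w\ge0$ with*

$$w=W-\mathcal N1_{\{w>0\}},\tag{3.3}$$

*and it vanishes for large $|y|$.*

**Proof.** Let $H_\epsilon(s)=\min(1,s_+/\epsilon)$. Picard iteration gives a solution of $w_\epsilon=W-\mathcal NH_\epsilon(w_\epsilon)$. It is supercaloric where it is negative, so $w_\epsilon\ge0$. Along a subsequence, $H_\epsilon(w_\epsilon)$ has a weak-$*$ limit $\chi$, and $w_\epsilon\to w=W-\mathcal N\chi$ locally uniformly. Clearly $\chi=1$ in $\{w>0\}$. Away from $P$ we have $w\in W^{2,1}_{p,\mathrm{loc}}$, and hence $\chi=-Lw=0$ a.e. in $\{w=0\}$.

If $w_1,w_2$ are two solutions, then $L(w_1-w_2)\le0$ wherever $w_1>w_2$. This gives uniqueness. The same comparison, made above $P$ with the stationary solution $\frac12(M-y)_+^2$ and large $M$, bounds the support. ∎

The comparison also applies to different fluxes. Suppose that $w_i\ge0$ solve $Lw_i=2F_i\delta-1_{\{w_i>0\}}$ and that $w_1\le w_2$ at $t_*$. Let $Z\ge0$ be the heat potential of $2\sup(F_1-F_2)_+\,\delta$. The maximum principle for $w_1-w_2-Z$ gives

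$$w_1-w_2\le Z\le 2\sqrt{(t-t_*)/\pi}\ \sup(F_1-F_2)_+ .\tag{3.4}$$

Eq. (3.3) is an obstacle problem. Since $u$ changes sign, there is no obvious reason why a solution of the Stefan problem should satisfy its constraint $w\ge0$. The next lemma shows that the constraint is automatic.

**Lemma 3.2.** *Assume* (W1) *and* (W2). *Let $\chi$ be bounded and even, and let $w=W-\mathcal N\chi$. Suppose that $w$ vanishes for large $|y|$ and that $\chi=1$ a.e. in $\{w\ne0\}$. Then $w$ is the solution of* (3.3) *and $\chi=1_{\{w>0\}}$ a.e. Moreover, for $y>0$ and $t>t_*$, we have $\partial_yw<0$ wherever $w>0$.*

**Proof.** In $y>0$ set

$$v=-\partial_yw=-\partial_yW+\partial_y\mathcal N\chi .$$

By (W2), the negative part of $v$ is continuous and is bounded by $|\partial_y\mathcal N\chi|$. It therefore tends to zero at the wall and at the initial time.

In the open set $\{v<0\}$ we have $w\ne0$ a.e., because $\partial_yw=0$ a.e. in $\{w=0\}$. Thus $\chi=1$ a.e. there. Consequently $\partial_y\mathcal N\chi$ is caloric in this set, and $v$ is supercaloric. The maximum principle gives $v\ge0$.

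Since $w$ vanishes for large $y$, it follows that $w\ge0$. As in Lemma 3.1, $\chi=0$ a.e. in $\{w=0\}$, so (3.3) holds.

Finally, $v$ is supercaloric in $\{w>0\}$. If it vanished at a point of this set, the strong maximum principle would make it vanish on the vertical segment above that point, for as long as $w>0$. Then $w$ would be a positive constant on a vertical ray, which is impossible. ∎

## 4. Well-posedness

We first show that monotonicity in $y$ implies monotonicity in a cone of space–time directions. The quadratic barrier in the proof is a standard device due to Caffarelli; see [17, Section 3] for related arguments. The lemma is stated for sequences because Section 5 needs a uniform bound.

**Lemma 4.1.** *Let $w_k,w\ge0$ be continuous solutions of $Lw=-1_{\{w>0\}}$ in an open space–time set $U$. Suppose that $w_k\to w$ locally uniformly, that $\partial_yw_k\le0$, and that $\partial_yw<0$ in $\{w>0\}$. For every compact $E\subset U$ there is a constant $A$ with the following property. For large $k$, the function $w_k$ is nondecreasing near $E$ in all directions $\xi-Ae_y$ with $\xi\in\mathbb R^{d+1}$, $|\xi|\le1$.*

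**Proof.** Choose open sets $E\subset U_1\Subset U_2\Subset U_3\Subset U$. For small $h>0$ let

$$H(X)=h^{-1}\big[w_k(X+h\xi-hAe_y)-w_k(X)\big].$$

This function is supercaloric in $\{w_k>0\}$ and nonnegative elsewhere, so its negative part $H_-$ is subcaloric. Monotonicity in $y$ gives $H\ge h^{-1}[w_k(X+h\xi)-w_k(X)]$. By interior $W^{2,1}_2$ estimates, $H_-$ is therefore bounded in $L^2(U_3)$, independently of $k$, $\xi$, $A$ and sufficiently small $h$.

Let $\epsilon>0$. Near $\overline U_3\cap\{w\ge\epsilon\}$ the convergence $w_k\to w$ is smooth, and $-\partial_yw$ has a positive lower bound. We can thus choose $A$ so that $H\ge w_k$ on this set for large $k$ and small $h$. Then, in $U_3$, the function $H_-$ vanishes outside $\{w<\epsilon,\ w_k>0\}$.

Since $1_{\{w_k>0\}}=-Lw_k$ converges weakly-$*$ to $1_{\{w>0\}}$, the measure of that set in $U_3$ tends to $|U_3\cap\{0<w<\epsilon\}|$. This tends to zero with $\epsilon$. The Cauchy–Schwarz inequality and the local maximum estimate for subcaloric functions make $\sup_{U_2}H_-$ as small as we wish. Hence, for any $\gamma>0$, we can arrange

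$$H-w_k\ge-\gamma\quad\text{in }U_2 .$$

Choose $s>0$ so that backward parabolic cylinders of radius $s$ centered in $U_1$ lie in $U_2$, and take $\gamma=s^2/(2d+1)$. For $X_0=(x_0,y_0,t_0)\in U_1$ consider

$$H-w_k+\frac{|x-x_0|^2+(y-y_0)^2+t_0-t}{2d+1}$$

in the cylinder centered at $X_0$. It is supercaloric in $\{w_k>0\}$, and it is nonnegative in $\{w_k=0\}$ and on the parabolic boundary. Therefore $H(X_0)\ge w_k(X_0)\ge0$. ∎

We now quote the regularity theorem of [16], which assumes nothing about the sign of $\partial_tw$. Let $w\ge0$ be a bounded solution of $Lw=-1_{\{w>0\}}$ in a backward cylinder centered at a free boundary point $(z_0,t_0)$, and let $\theta>0$. There are $s_0,\kappa>0$, depending only on $d$, $\theta$, $\sup w$ and the size of the cylinder, with the following property. If for some $s\le s_0$ the set $\{w(\cdot,t_0-s^2)=0\}\cap B_s(z_0)$ contains a ball of radius $\theta s$, then the free boundary is $C^\infty$ in space and time in the backward cylinder of radius $\kappa s$.

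**Lemma 4.2.** *Let $w\ge0$ be a continuous solution of $Lw=-1_{\{w>0\}}$ in an open set, with $\partial_yw<0$ in $\{w>0\}$. Near each free boundary point, $\{w>0\}=\{y<r(x,t)\}$ with $r\in C^\infty$. The function $w$ is smooth up to the interface, and on it*

$$\partial_tw=0,\qquad(1+|\nabla r|^2)\,\partial_y^2w=1,\qquad\partial_tr+(1+|\nabla r|^2)\,\partial_y\partial_tw=0.\tag{4.1}$$

**Proof.** Lemma 4.1 with $w_k=w$ shows that the free boundary is locally the graph of a function $r$ that is Lipschitz in $(x,t)$. The thickness hypothesis of [16] therefore holds at all nearby free boundary points, with the same $\theta$ and $s$. Applying the theorem at slightly later points gives smoothness in a full neighborhood. Linear boundary regularity then applies to $w$.

On the interface, $w$ and its spatial gradient vanish. Differentiating these identities along the interface gives

$$\partial_tw=0,\qquad\Delta w=(1+|\nabla r|^2)\,\partial_y^2w,\qquad\partial_y\partial_tw=-\partial_tr\,\partial_y^2w .$$

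Together with $\Delta w=1+\partial_tw$ this proves (4.1). ∎

**Theorem 4.3.** *Let $d\ge1$ and $R_0\ge0$, and let $f$ be bounded and satisfy* (2.2).

(a) *Problem* (2.1) *has a solution in which $R$ is a smooth trial interface with $\min F\le R\le\max F$. If $R_0>0$, then $R$ is smooth up to $t=0$. The temperature is continuous in $\overline{Q_R}$ and, for $t>0$, smooth up to the interface. The wall condition holds in the weak sense.*

(b) *This solution is the only weak solution with connected solid.*

(c) *If $f_1,f_2$ are two such fluxes with the same $R_0$, then*

$$\int_0^T\!\!\int_{\mathbb T}(R_1-R_2)_+\,dx\,dt\le\int_0^T\!\!\int_{\mathbb T}(F_1-F_2)_+\,dx\,dt .$$

(d) *If moreover $R_0>0$, there are $C,c>0$ independent of $f_2$ such that $\|R_1-R_2\|_\infty\le C\|F_1-F_2\|_\infty$ whenever $\|F_1-F_2\|_\infty\le c$.*

**Proof.** (a) Let $w$ solve (3.3) with the function $W$ from (3.2). By Lemma 3.2, its positivity set has the form $\{|y|<R(x,t)\}$. Since $-\partial_yw=F>0$ at the wall, $R>0$ for $t>0$.

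The function $\frac12(M-|y|)_+^2$ is a stationary solution for $F\equiv M$. By (3.4), $R(x,t)$ lies between the minimum and the maximum of $F$ over $\mathbb T\times[0,t]$. In particular $R\to R_0$ as $t\to0$.

Lemma 4.2 shows that $R$ is smooth and that $u=\partial_tw$ satisfies both interface conditions. The extension $w=w_0$ for $t<0$ still solves (3.1), so for $R_0>0$ the lemma also applies at $t=0$.

Applying (3.4) to $w$ and its time translates gives $|u|\le2\sqrt{t/\pi}\,\|f\|_\infty$. Differentiating (3.1) in time gives (2.3). In the melt this reads $Lu=2f\delta$, which is the heat equation together with the wall condition. Single layer potentials of bounded densities are continuous, so $u$ is continuous at the wall.

(b) The solution just constructed satisfies Definition 2.1. Conversely, let $(u,\chi)$ be any weak solution with connected solid. Its integrated temperature satisfies (3.2) and vanishes for $|y|>\max(Y,R_0)$. For almost every $t$,

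$$\Delta w(\cdot,t)=u+\chi=0\quad\text{in }S_t .$$

Thus $w(\cdot,t)$ is harmonic in the connected set $S_t$ and vanishes on an open subset. It vanishes in all of $S_t$. Hence $\chi=1$ a.e. in $\{w\ne0\}$, and Lemma 3.2 identifies $w$ and $\chi$.

(c) Let $w_3,R_3$ belong to $F_3=\max(F_1,F_2)$. By (3.4), $w_3\ge\max(w_1,w_2)$, so $(R_1-R_2)_+\le R_3-R_2$. Integration of (3.1) gives

$$\int_0^T\!\!\int_{\mathbb T}(R_i-F_i)\,dx\,dt=\int_{y>0}\big(w_0-w_i(\cdot,T)\big)\,dx\,dy.\tag{4.2}$$

Subtracting this identity for $i=2$ from the one for $i=3$ proves the claim.

(d) Let $y_0=\frac12\min R_1$. Then $-\partial_yw_1\ge c_1>0$ for $|y-y_0|\le y_0/2$. Put $\epsilon=\|w_1-w_2\|_\infty/c_1$. By (3.4), $\epsilon\le C\|F_1-F_2\|_\infty$, and we may assume $\epsilon\le y_0/2$. The inequalities

$$w_1(x,y+\epsilon,t)\le w_2(x,y,t)\le w_1(x,y-\epsilon,t)$$

hold at $y=y_0$ and at $t=0$. All three functions solve the same equation in $y>y_0$, so the inequalities hold there. Hence $|R_1-R_2|\le\epsilon$. ∎

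## 5. Instability of the mismatch functional

Theorem 4.3 concerns disturbances that enter through the wall. A numerical residual is not of this kind, and we now show that its effect can be very different.

Let $d\ge2$ and $m(t)=\min_xR(x,t)$. Assume that the lowest point of the interface recedes, that is,

$$m_*:=\min_{t_1\le t\le T}m(t)<m(t_1)\quad\text{for some }t_1\in(0,T).\tag{5.1}$$

For example, let $R_0=1$ and $F=\frac12$ for $t\ge1$. By (4.2), condition (5.1) holds for large $T$ and small $t_1$.

The solutions constructed below are parabolic relatives of the exact Hele-Shaw fingers studied in [18].

**Theorem 5.1.** *Let $d\ge2$, and assume* (2.2) *and* (5.1).

(a) *There are $c>0$, smooth functions $g_k$ with compact support in the melt at time $t_1$, and smooth trial interfaces $r_k$ with the following properties. For $t\le t_1$, $r_k=R$. For $t\ge t_1$, $r_k$ is the interface of an exact solution of the Stefan problem with flux $f$, started from the temperature $u(\cdot,t_1)+g_k$. Further,*

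$$\|g_k\|_{C^j}\le C_je^{-ck}\quad\text{for all }j,\qquad\|\rho_{r_k}\|_\infty\le Ce^{-ck},$$

*but no subsequence of $r_k$ converges in $L^1$. In particular, $J_0(r_k)\to0$ while $\liminf\|r_k-R\|_{L^1}>0$.*

(b) *For every $\alpha\in(0,1]$ there are numbers $\epsilon_k\to0$ and smooth trial interfaces $r_k$, equal to $R$ for $t\le t_1$ and uniformly Lipschitz for $t\ge t_1$, such that*

$$\|\rho_{r_k}\|_\infty\le\epsilon_k,\qquad\epsilon_k^{-\alpha}\,\|r_k-R\|_{L^1}\to\infty .$$

**Proof.** Fix $m_*<b<b'<m(t_1)$. A height $a\in(0,b)$ will be chosen later. Take $c_0>0$ such that $F\ge2c_0$ for $t\ge t_1$ and $-\partial_yw(\cdot,t_1)\ge2c_0$ for $0<y\le b'$. Take $\beta\in(0,1)$ with $\beta a\le c_0/2$.

*Step 1: A potential of thin plates.* For an integer $k$, let $\nu_k$ be $2\pi\beta/k$ times surface measure on the plates $\{kx_1\in2\pi\mathbb Z,\ |y|\le a\}$. Define

$$\Phi=\frac\beta2(a-|y|)_+^2,\qquad\Phi_k=\Phi-\beta\sum_{j\ge1}\frac{\cos jkx_1}{jk}\int_{-a}^ae^{-jk|y-s|}\,ds .$$

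Comparing Fourier coefficients gives $\Delta\Phi_k=\nu_k-2\beta a\,\delta$. Also $|\Phi_k-\Phi|\le Ck^{-2}$. For $y>0$,

$$\partial_y\Phi_k=-\beta(a-y)_++\frac\beta k\log\frac{|1-e^{ikx_1-k(y+a)}|}{|1-e^{ikx_1-k|y-a|}|}\ \ge\ -\beta a-\frac Ck.\tag{5.2}$$

This derivative equals $-\beta a$ at the wall. It tends to $+\infty$ at the upper edges of the plates and is harmonic elsewhere in $y>0$.

*Step 2: The perturbed solution.* Let $\zeta(y)\in[0,1]$ be a smooth even cutoff, equal to $1$ for $|y|\le b$ and to $0$ for $|y|\ge b'$. By (5.2), for large $k$ the function

$$w_*=w(\cdot,t_1)-\zeta\Phi_k$$

satisfies $-\partial_yw_*\ge c_0$ for $0<y\le b'$. Above $b'$ it equals $w(\cdot,t_1)$. Hence it is nonnegative and nonincreasing in $|y|$.

Take $t_*=t_1$. Let $W_k$ solve

$$LW_k=2(F-\beta a)\delta+\nu_k,\qquad W_k(\cdot,t_1)=w_* .$$

Then $L(W_k+\Phi_k)=2F\delta$, and (W1) holds. By Step 1, $-\partial_yW_k$ is supercaloric, bounded below, and continuous as an extended real valued function. Its wall and initial values are nonnegative, so (W2) holds as well.

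Let $w_k$ be the corresponding solution of (3.3), and let $\chi_k=1_{\{w_k>0\}}$. By Lemma 3.2, its positivity set is $\{|y|<r_k\}$. The heights $r_k$ are uniformly bounded because the functions $W_k$ are.

The function $v_k=-\partial_yw_k$ equals $F-\beta a\ge c_0$ at the wall and tends to $+\infty$ at the edges of the plates. Since $w_k$ is nonnegative and nonincreasing in $y$, it is positive on the wall and on the closed plates. The interface therefore never meets the sources, and Lemma 4.2 applies for $t>t_1$.

In $y>b'$, the function equal to $w$ for $t\le t_1$ and to $w_k$ for $t\ge t_1$ is a continuous solution of $Lw=-1_{\{w>0\}}$. Thus Lemma 4.2 applies across $t_1$ too. Setting $r_k=R$ for $t\le t_1$, we obtain a smooth trial interface.

Now put $\widehat w_k=w_k+\Phi_k$. Then

$$L(\widehat w_k-w)=\chi-\chi_k,\qquad(\widehat w_k-w)(\cdot,t_1)=(1-\zeta)\Phi_k.\tag{5.3}$$

The temperature $u_k=\partial_tw_k=\partial_t\widehat w_k$ satisfies $Lu_k=2f\delta$ in the melt, including across the plates. It satisfies the interface conditions by (4.1). By (5.3), its initial value is $u(\cdot,t_1)+g_k$ with

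$$g_k=\Delta\big((1-\zeta)\Phi_k\big).$$

This function is supported in $b\le|y|\le b'$, and $\|g_k\|_{C^j}\le C_jk^je^{-k(b-a)}$.

*Step 3: The mismatch.* For $t\le t_1$ the mismatch vanishes. For $t\ge t_1$, the difference $\eta=u_k-u_{r_k}$ solves the heat equation with initial value $g_k$, zero wall flux and zero values on the interface. Hence $|\eta|\le\|g_k\|_\infty$.

The function $v_k\ge0$ is supercaloric in $Q_{r_k}$. It is at least $c_0$ on the wall and, initially, on the support of $g_k$. Therefore

$$|\eta|\le c_0^{-1}\|g_k\|_\infty\,v_k .$$

Both sides vanish on the interface. Comparing their derivatives there and using (4.1), we obtain

$$|\rho_{r_k}|=(1+|\nabla r_k|^2)\,|\partial_y\eta|\le c_0^{-1}\|g_k\|_\infty\le Ce^{-k(b-a)}.\tag{5.4}$$

*Step 4: The limit.* Every subsequence has a further subsequence along which $\chi_k$ converges weakly-$*$ to some $\bar\chi$. By (5.3), $\widehat w_k$ then converges locally uniformly to a function $\bar w\ge\Phi$ with

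$$L\bar w=2F\delta-\bar\chi,\qquad\bar w(\cdot,t_1)=w(\cdot,t_1).$$

We have $\bar\chi=1$ in $\{\bar w>\Phi\}$. Almost everywhere in $\{\bar w=\Phi,\ y>0\}$ we have $\bar\chi=\Delta\Phi=\beta1_{\{y<a\}}$.

*Proof of* (a). Choose $a\in(m_*,b)$. Suppose that $\{\bar w=\Phi,\ |y|<a\}$ is a null set. Then $\bar\chi=1_{\{\bar w>0\}}$ a.e., and uniqueness in Lemma 3.1 gives $\bar w=w$. This is impossible, since $w$ vanishes somewhere below the height $a$, where $\Phi>0$.

Hence $\bar\chi=\beta\in(0,1)$ on a set of positive measure. In this set the solid forms fine fingers between the plates. If a subsequence of $r_k$ converged in $L^1$, its limit $\bar\chi$ would be an indicator function. Together with Step 2 and (5.4), this proves (a).

*Proof of* (b). Choose $a=m_*-\epsilon>0$ with $0<2\epsilon<\alpha(b-m_*)$. Decrease $\beta$ so that $w\ge\Phi$ for $t\ge t_1$. Then $\bar\chi=1$ where $\bar w>w$, and $\chi=1$ where $w>\bar w$. The maximum principle gives $\bar w=w$.

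Thus $w_k\to w$ uniformly in $y\ge a$. For large $k$ and $t_1\le t\le T$, the interfaces lie in a fixed compact subset of $\{y>a,\ t>t_1\}\cup\{y>b'\}$. Lemma 4.1, applied to the functions joined across $t_1$ in Step 2, gives a uniform Lipschitz bound.

Choose a box $E$ in the open set $\{R<y<m_*+\epsilon,\ t_1<t<T\}$. On $E$ we have $\epsilon<y-a<2\epsilon$, and the first Fourier mode of $\Phi_k$ dominates. Hence $\|\Phi_k\|_{L^1(E)}\ge ck^{-2}e^{-2\epsilon k}$. On the other hand, $\Phi_k=\widehat w_k-w$ at the points of $E$ where $\chi_k=0$. Since $\mathcal N$ is bounded on $L^1$, Eq. (5.3) yields

$$ck^{-2}e^{-2\epsilon k}\le C\|r_k-R\|_{L^1}+Ce^{-k(b-a)} .$$

With $\epsilon_k=Ce^{-k(b-a)}$, the claim follows from (5.4) and the choice of $\epsilon$. ∎

## 6. Adjoint formulation

We replace the temperature by the integrated temperature as the state variable. For a trial interface $r$, let $w_r\in C(\overline{Q_r})$ solve

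$$\begin{aligned}
Lw_r&=-1&&\text{in }Q_r,\\
-\partial_yw_r&=F&&\text{on }y=0,\\
w_r&=0&&\text{on }y=r,\\
w_r&=w_0&&\text{at }t=0,
\end{aligned}\tag{6.1}$$

and extend it by zero. Note that $w_R=w$. The new shape functional is

$$J(r)=-\int_{y>0}w_r(x,y,T)\,dx\,dy.\tag{6.2}$$

This choice comes from optimal stopping, where the solution of an obstacle problem is the largest of the solutions on all trial domains [19]. Since $w_r+t$ solves the heat equation, the state can still be computed with thermal potentials.

Let $r$ be smooth, and perturb it by $\widehat r\in C_c^\infty(\mathbb T\times(0,T))$. By the usual shape calculus [1,2], the local shape derivative $w'$ solves the heat equation with zero initial value and zero wall flux. On the interface it satisfies $w'=-\widehat r\,\partial_yw_r$. The adjoint state is the bounded solution of

$$\begin{aligned}
-\partial_tp-\Delta p&=0&&\text{in }Q_r,\\
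\partial_yp&=0&&\text{on }y=0,\\
p&=0&&\text{on }y=r,\\
p&=1&&\text{at }t=T.
\end{aligned}\tag{6.3}$$

Because $p=0$ on the interface, its motion contributes no term to Green's identity. With the outer normal $n$,

$$\int w'(\cdot,T)\,dx\,dy=-\int_0^T\!\!\int_{y=r}w'\,\partial_np\,dS\,dt .$$

Since $\partial_np\,dS=(1+|\nabla r|^2)\,\partial_yp\,dx$, the shape derivative is

$$\delta J[\widehat r](r)=-\int_0^T\!\!\int_{\mathbb T}(1+|\nabla r|^2)\,\partial_yp\ \partial_yw_r\ \widehat r\,dx\,dt,\tag{6.4}$$

with the derivatives evaluated at $y=r$.

**Theorem 6.1.** *Let $d\ge1$ and $R_0\ge0$, and assume* (2.2). *A smooth trial interface $r$ satisfies $\delta J[\widehat r](r)=0$ for all $\widehat r\in C_c^\infty(\mathbb T\times(0,T))$ if and only if $r=R$.*

**Proof.** Hopf's lemma gives $\partial_yp<0$ on the interface. By (6.4), $r$ is stationary exactly when $\partial_yw_r=0$ there. This holds for $r=R$.

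Conversely, suppose that it holds. Then the extension of $w_r$ by zero has no jump in its spatial gradient at the interface. It therefore solves (3.1) with $\chi=1_{\{|y|<r\}}$, and it vanishes where $\chi=0$. Lemma 3.2 gives $1_{\{|y|<r\}}=1_{\{|y|<R\}}$ a.e., so $r=R$. ∎

## 7. Discretization of the interface

Convergence results for Ritz approximations of shapes are usually local, and they require a neighborhood of the solution in a stronger norm [20]. For $J$ a Lipschitz bound suffices, and no closeness to the solution is needed. Let $\mathcal A_K$ be the set of trial interfaces whose Lipschitz constant in $(x,t)$ is at most $K$.

**Theorem 7.1.** *Let $d\ge1$ and $R_0>0$, and assume* (2.2). *For every $K$ there are $c,C>0$ such that*

$$c\,\|r-R\|_{L^2}^2\le J(r)-J(R)\le C\,\|r-R\|_\infty^2\qquad\text{for all }r\in\mathcal A_K,\tag{7.1}$$

*with norms taken over $\mathbb T\times(0,T)$.*

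**Proof.** Set $\psi=|r-R|$, and let $\ell=R-|y|$ be the depth below the true interface. Both interfaces are Lipschitz and agree initially, so $\psi\le Ct$. By (4.1) and compactness,

$$c\,\ell^2\le w\le C\ell^2\quad\text{where }\ell\ge0 .\tag{7.2}$$

The error $z=w-w_r$ vanishes initially and equals $w$ for $|y|\ge r$. In $|y|<r$ it satisfies $Lz=1_\Sigma$, where $\Sigma=\{R\le|y|<r\}$. Moreover, $J(r)-J(R)=\int_{y>0}z(\cdot,T)$.

Let $B_s$ be Brownian motion with generator $\Delta$, and let $X_s=(B_s,t-s)$ start at $X=(x,y,t)$. Let $\tau$ be the first time at which $X_s$ reaches $\{|y|\ge r\}$ or the initial time. Then

$$z(X)=\mathbb E_X\Big[z(X_\tau)+\int_0^\tau1_\Sigma(X_s)\,ds\Big]\ge0.\tag{7.3}$$

*Upper bound.* Put $h=\|\psi\|_\infty$. By (7.2), $z(X_\tau)\le Ch^2$. Since $R$ is Lipschitz and $r\le R+h$, Brownian scaling shows that a path started in $\Sigma$ stops within time $h^2$ with probability at least $c$. By the strong Markov property, the expected time spent in $\Sigma$ is at most $h^2/c$. Hence $z\le Ch^2$. The support of $z$ is uniformly bounded, so the upper bound follows.

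*A pointwise lower bound.* We claim that

$$z\ge c\,\ell^2\quad\text{in }S=\{0\le\ell\le\psi\}.\tag{7.4}$$

Take $X\in S$ with $y\ge0$. If $r\le R$ at $(x,t)$, then $z(X)=w(X)$, and (7.2) applies.

Otherwise, let $R$ and $\psi$ denote the values at $(x,t)$. For a small fixed $\theta>0$ we have $\theta\psi^2\le t$, and both interfaces vary by at most $\psi/8$ on

$$|x'-x|\le\theta\psi,\qquad t-\theta\psi^2\le t'\le t .$$

By scaling, with probability at least $c$ a path behaves as follows. During the time $\theta\psi^2$ it stays above this set, at heights between $y-\psi/2$ and $R+3\psi/4$. During the second half of that time it stays above the height $R+\psi/4$. Such a path spends time at least $\theta\psi^2/2$ in $\Sigma$ before $\tau$. Thus (7.3) gives $z(X)\ge c\psi^2\ge c\ell^2$.

*Integration over the depth.* Start at time $T$ at a point $X$ of the melt, and let $\sigma$ be the first time at which the path is in $S$. The function $z$ is caloric in $\{\ell>\psi\}$. By (7.4),

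$$z(X)\ge c\int_0^\infty\lambda\ \mathbb P_X\big(\sigma<T,\ \ell(X_\sigma)\ge\lambda\big)\,d\lambda .$$

Let $\lambda\le\lambda_0=\frac12\min R$ and $\ell(X)>\lambda$. The event in this formula occurs whenever the path first meets the surface $\{\ell=\lambda\}$ at a point with $\psi\ge\lambda$.

By Green's identity, the first hitting distribution of that surface, integrated over the starting points, has density $|\partial_np_\lambda|$. Here $p_\lambda$ solves (6.3) with $r=R-\lambda$. This density has a positive lower bound that is uniform in $\lambda\le\lambda_0$ and $0<t<T$. Indeed, for $M$ and then $M'$ large, a small multiple of

$$e^{-M'(T-t)}\big(e^{M((R-\lambda)^2-y^2)}-1\big)$$

is a subsolution of (6.3). We conclude that

$$J(r)-J(R)\ge c\int_0^{\lambda_0}\lambda\,|\{\psi\ge\lambda\}|\,d\lambda=\frac c2\,\|\min(\psi,\lambda_0)\|_{L^2}^2 .$$

Since $\psi$ is uniformly bounded on $\mathcal A_K$, this proves the lower bound. ∎

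The error estimate for the Ritz method follows at once.

**Corollary 7.2.** *Under the assumptions of Theorem 7.1, let $V\subset\mathcal A_K$, and let $r_V\in V$ satisfy $J(r_V)\le\inf_VJ+\epsilon^2$ with $\epsilon\ge0$. Then*

$$\|r_V-R\|_{L^2}\le C\Big(\inf_{r\in V}\|r-R\|_\infty+\epsilon\Big),$$

*with $C$ independent of $V$.*

For example, let $V$ consist of those elements of $\mathcal A_K$ that are trigonometric polynomials in $x$ and polynomials in $t$, of degree at most $N$. Suppose that $K$ exceeds the Lipschitz constant of $R$. Since $R$ is smooth by Theorem 4.3, the approximation term is $O(N^{-j})$ for every $j$. This holds for discontinuous fluxes and through any number of refreezing phases.

## 8. Conclusion

Over a flat wall with a planar initial layer, the Taylor sign condition can be replaced by positivity of the accumulated heat $F$. The one-phase Stefan problem then has a global smooth interface in every dimension. It is unique among weak solutions with connected solid, and it is stable with respect to the flux. When the interface recedes, the Mullins–Sekerka instability can still be triggered from inside the melt, and it makes the mismatch functional unreliable. The functional (6.2) has no other smooth stationary point and, for $R_0>0$ and a fixed Lipschitz bound, gives Ritz approximations of arbitrarily high order.

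The proofs do not cover curved walls, general initial temperatures, heat conduction in the solid, surface tension, or a function $F$ that changes sign. Corollary 7.2 assumes exact state solves and concerns approximate global minimizers. The local minima of the discretized functional, and the stability of quadrature methods for (6.1) and (6.3), remain to be studied.
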